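# A Noise Threshold for Content Provider Dynamics in Recommendation Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers choose topics, and a recommendation system displays the highest-quality provider on each topic. Ben-Porat, Rosenberg and Tennenholtz proved that the providers' dynamics converge when quality and conversion rates order them identically. We determine, up to a constant factor, how much random disagreement a typical ecosystem tolerates. There are $n$ providers, $n$ equally popular topics and independent uniform conversion rates. Quality is conversion plus independent noise of scale $\sigma\le1$ with an exponential tail (e.g., Gumbel, logistic or Laplace), and providers make uniformly random better responses. If $n\sigma$ is below a small constant, then with high probability over the game, the expected time to equilibrium is at most $n^{3+o(1)}$ from every start. If $n\sigma$ is above a large constant, then with high probability the time is $e^{\Omega(n)}$ from a start chosen independently of the game. The exponential bound also holds after a fixed fraction of the providers in an equilibrium are moved to random topics, with constants depending on that fraction. All results extend to the random blocking-pair dynamics of two-sided matching.

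## 1 Introduction

A recommendation system (RS) decides who gets an audience, and thereby influences what gets created. An author who loses her readers looks for another topic. If she finds one, she may take its readers from someone else, who then starts looking as well. Does this process settle, or does the platform have to coordinate it?

Ben-Porat, Rosenberg and Tennenholtz [3] study this question in a game where the RS ranks authors by *quality* and authors value readers according to a *conversion rate*. Their quality-conversion assumption requires the two to order the authors of each topic in the same way. Under it, every better-response dynamic converges, although a carefully chosen one can be exponentially long. They conclude that RSs do not regulate themselves, and give an algorithm that computes an equilibrium centrally. They also show that the dynamics can cycle without the assumption.

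No platform satisfies the assumption exactly, and worst-case examples do not tell us whether this matters. One would like to know what happens in a typical ecosystem, with authors moving in no particular order, when the assumption is almost true.

**Our contribution** We answer this question for random games with $n$ authors and $n$ equally popular topics, under uniformly random better responses. Conversions are independent and uniform. Qualities differ from them by exponential-tailed noise of scale $\sigma\le 1$. The behavior changes at $\sigma=\Theta(1/n)$.

- Below this scale, the dynamics converge in polynomial expected time from every start (Theorem 1).
- Above it, they need exponential time from any start that leaves a constant fraction of the authors unsettled (Theorem 2). This includes starts chosen independently of the game (Corollary 1).
- Above it, a centrally computed equilibrium also needs exponential time to recover when a fixed fraction of the authors are moved at random (Corollary 2).

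The constants in the last two statements depend on the fractions involved.

The threshold is very low. At $\sigma=\Theta(1/n)$, quality and conversion are expected to disagree on only an $O(1/n)$ fraction of pairwise comparisons. Thus an RS that misplaces each author by a *bounded* number of positions on average, in a list of length $n$, can already keep the ecosystem from settling. Neither the game nor the order of moves is adversarial.

**Related work** The game is a congestion game with priorities in the sense of Ackermann et al. [1]. Without ties, its equilibria are the stable matchings of Gale and Shapley [5]. Roth and Vande Vate [10] showed that satisfying random blocking pairs eventually produces a stable matching.

Closest to our work are Ackermann et al. [2] and Rudov [11]. The former construct markets in which the random dynamics take exponential time, and prove polynomial convergence when both sides rank pairs by one common weight. That is our case $\sigma=0$. Hoffman et al. [8] and Rudov enlarge the polynomial class. Rudov also proves exponential bounds, starting near a stable matching, for markets augmented with specially designed participants. Our upper bound builds on the idea, used in these papers, of fixing pairs permanently, and our sealed matchings are a variant of Rudov's fragments. Our lower bound needs no designed participants and makes no reference to a particular equilibrium.

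Boudreau [4] observed in simulations that correlation between the two sides' preferences strongly affects the convergence time. Mimun et al. [9] interpolate between potential games and independent payoffs in two-player games. We know of no earlier result locating the transition for randomly perturbed aligned preferences. Among our tools, exponential drift bounds are classical [6], and sums of logarithms of densities are used to prove persistence in population dynamics [7].

## 2 Model

There are $n$ authors and $n$ topics, each with demand $1/n$. An author-topic pair $e=(j,k)$ is an *edge*. It has a conversion $\mathcal C_e$ and a quality $\mathcal Q_e$. In a profile $\boldsymbol a$, author $j$ *occupies* the edge $(j,a_j)$. The highest-quality author on each topic is *displayed*, as is her edge $e$, and she earns $\mathcal C_e/n$. The other authors on the topic are *hidden* and earn zero.

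**Noisy Qualities** The conversions are i.i.d. uniform on $[0,1]$. Independently of them, let $Z_e$ be i.i.d. copies of a random variable $Z$. For $\sigma=\sigma(n)\in[0,1]$, set
$$\mathcal Q_e=\mathcal C_e+\sigma Z_e,\qquad \lambda=n\sigma .$$
The noise is drawn once, as part of the game. Only the order of the qualities matters, so they may be rescaled monotonically into $[0,1]$. Almost surely there are no ties. We make the following assumption throughout.

**Assumption 1.** *There is $A_0\ge1$ such that $\Pr[Z>z]\ge e^{-z}/A_0$ and $\Pr[|Z|\ge z]\le A_0e^{-z}$ for all $z\ge0$.*

Standard Gumbel, logistic and Laplace variables satisfy it. With Gumbel noise, each topic's ranking is a softmax (Plackett-Luce) ranking of the conversions at temperature $\sigma$. Quality and conversion order two given authors on a topic differently with probability at most $4\sigma\mathbb E|Z|$.

All constants may depend on the law of $Z$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

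**Dynamics** An edge $(j,k)$ is *improving* if moving to $k$ strictly raises $j$'s utility. This requires two things: $k$ is empty or displays an author of lower quality, and $j$ is not displayed or has a lower conversion on her current topic. A profile with no improving edge is a pure Nash equilibrium (PNE). One always exists [5].

In each *round*, one of the $n^2$ edges is sampled uniformly, and its author moves along it if it is improving. We write $\boldsymbol a^t$ for the profile after $t$ rounds.

A move may *displace* the author displayed on the new topic. It may also *revive* the best hidden author on the old topic. In the *matching variant* nobody is hidden: an author who would be hidden becomes *idle* and occupies no edge. This is the uniform blocking-pair process of [10]. Our statements and proofs cover both versions.

**Example** Let $n=2$ and
$$\mathcal C=\begin{pmatrix}0.9&0.8\\0.8&0.9\end{pmatrix},\qquad \mathcal Q=\begin{pmatrix}0.84&0.86\\0.86&0.84\end{pmatrix}.$$
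Without noise, each diagonal edge would be the first choice of both its endpoints, and would never be abandoned. With this noise there is no such edge. If both authors write on topic 1, author 1 is hidden. A move of author 2 to topic 2 revives her.

## 3 Decentralized Approach

### 3.1 Convergence Below the Threshold

**Theorem 1.** *There is $\lambda_1>0$ such that if $\sigma\le\lambda_1/n$, then w.h.p. the game has the following property. From every initial profile, the expected number of rounds until a PNE is reached is at most $n^{3+o(1)}$.*

**Proof sketch of Theorem 1.** We grow a set of displayed edges that can never be disturbed. Among the remaining authors and topics, take the edge of highest conversion and follow preferences upward from it. If the edges reached form a tree, one of them is the first choice of both its endpoints. Otherwise, a counting argument shows that at most $\sqrt{\log n}$ edges are reached. So few edges stabilize by chance within $n^{2+o(1)}$ expected rounds, which enlarges the set. Appendix A gives the full proof. □

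### 3.2 Rate of Convergence Above the Threshold

A lower bound needs a condition on the start, since the start could be a PNE. For $\sigma>0$, define
$$x_e=\frac{1-\mathcal C_e}{\sigma},\qquad y_e=\frac{1-\mathcal Q_e}{\sigma}=x_e-Z_e,\qquad X_e=\min\{x_e,1\},\qquad Y_e=\min\{e^{y_e},1\}.$$
A small $X_e$ means that the edge is excellent for its author, and a small $Y_e$ means that it is excellent for its topic.

**Definition 1** (Unsettled profile)**.** *A profile is $\rho$-unsettled if at least $\rho n$ authors are idle or occupy an edge with $X_eY_e\ge\rho$.*

**Theorem 2.** *For every $\rho\in(0,1)$ there are $\lambda_0,c>0$ such that if $\lambda_0/n\le\sigma\le1$, then w.h.p. the game has the following property. From every $\rho$-unsettled initial profile, with probability at least $1-e^{-cn}$, every profile $\boldsymbol a^t$ with $t\le e^{cn}$ has at least $c\sigma n^2$ improving edges.*

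**Proof sketch of Theorem 2.** To approach a PNE, almost all authors must gather on edges in a rectangle $\{X\le\alpha,\ Y\le\beta\}$ of small area. Say $\alpha\le\beta$. An author displaced from the rectangle typically climbs back through many scales of $X$, and each step may displace someone else. We capture this with a potential that has one logarithmic term for each of $L$ scales. Climbing raises the potential at a rate proportional to $L$. By the Cauchy-Schwarz inequality, displacements lower it at a rate proportional to $L^2$. For a large constant $L$, this keeps the rectangle from filling. A separate estimate handles the edges deep inside the rectangle, which are rare but long-lived. Appendix B gives the full proof. □

**Corollary 1.** *There are $\lambda_0,c>0$ such that if $\lambda_0/n\le\sigma\le1$ and the initial profile is independent of the game, then w.h.p. no PNE is reached within $e^{cn}$ rounds.*

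## 4 Centralized Approach - Recovery from Shocks

The RS can bypass the dynamics by computing a PNE and suggesting it to the authors, as proposed in [3]. Suppose that some of them later experiment with other topics. A *$\gamma$-shock* selects any set of at least $\gamma n$ authors and then moves each to an independent, uniformly random topic.

**Corollary 2.** *For every $\gamma\in(0,1]$ there are $\lambda_0,c>0$ such that if $\lambda_0/n\le\sigma\le1$, then w.h.p. the game has the following property. After a $\gamma$-shock to any profile, including any PNE, the probability of reaching a PNE within $e^{cn}$ rounds is at most $e^{-cn}$.*

Below the threshold, Theorem 1 guarantees recovery from any shock in polynomial expected time. Above it, coordinating the authors once is not enough. Both corollaries are proved in Appendix C.

## 5 Discussion

In this model, whether an ecosystem regulates itself depends on the number of positions by which the RS misranks an author. Correlation between quality and conversion is a poor guide, since it can tend to one on both sides of the threshold.

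Several questions remain open. Our constants are far apart, and we do not know whether there is a single critical value of $n\sigma$. The lower bound uses the exponential shape of the tail, so it does not cover Gaussian or bounded noise. We also do not treat best responses, unequal demands, or shocks that move $o(n)$ authors.

## Broader Impact

Continual displacement makes the income of content providers unpredictable. Our results identify small ranking errors as one possible cause. They are asymptotic statements about a stylized model, and are not quantitative predictions for any platform.

## References

[1] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. A unified approach to congestion games and two-sided markets. *Internet Mathematics*, 5(4), 2008.

[2] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing*, 40(1), 2011.

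[3] O. Ben-Porat, I. Rosenberg, and M. Tennenholtz. Content provider dynamics and coordination in recommendation ecosystems. In *NeurIPS*, 2020.

[4] J. W. Boudreau. Preference structure and random paths to stability in matching markets. University of Connecticut Working Paper 2008-29, 2008.

[5] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

[7] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[8] M. Hoffman, D. Moeller, and R. Paturi. Jealousy graphs: Structure and complexity of decentralized stable matching. In *WINE*, 2013.

[9] H. A. Mimun, M. Quattropani, and M. Scarsini. Best-response dynamics in two-person random games with correlated payoffs. arXiv:2209.12967, 2022.

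[10] A. E. Roth and J. H. Vande Vate. Random paths to stability in two-sided matching. *Econometrica*, 58(6), 1990.

[11] K. Rudov. Fragile stable matchings. arXiv:2403.12183, 2024.

## A Proof of Theorem 1

### A.1 Notations for this Section

Let $r_e=n(1-\mathcal C_e)$, which is uniform on $[0,n]$. Write $g\succ f$ if the edges $g$ and $f$ share an endpoint that ranks $g$ higher. Authors rank by conversion and topics by quality. In either case,
$$g\succ f\ \Longrightarrow\ r_g\le r_f+\lambda(|Z_f|+|Z_g|).\tag{1}$$
An edge $f$ is improving exactly when it is not displayed and no displayed edge $g$ satisfies $g\succ f$.

A matching $M$ is *sealed* if, for every edge $f\notin M$ sharing an endpoint with $M$, some $g\in M$ satisfies $g\succ f$. Once all edges of a sealed matching are displayed, no edge touching it is improving, so they stay displayed. The empty matching is sealed, and a displayed perfect sealed matching is a PNE.

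Given $M$, an edge is *free* if neither endpoint is matched in $M$. A nonempty set $F$ of free edges is *closed* if it contains every free $g$ that satisfies $g\succ f$ for some $f\in F$.

### A.2 Useful Claims

**Lemma 1.** *Suppose $M$ is sealed and displayed, and $F$ is a closed set with $|F|\le m$. Then a strictly larger sealed matching is displayed within $2m^{2m+1}n^2$ rounds in expectation.*

**Proof of Lemma 1.** Let $M_F$ be the current set of displayed edges in $F$. Every displayed edge outside $M$ is free. Hence, if a displayed edge $g$ satisfies $g\succ f$ with $f\in F$, then $g\in M_F$. In particular, $M_F$ determines which edges of $F$ are improving.

Suppose none is. Then every $f\in F\setminus M_F$ has some $g\in M_F$ with $g\succ f$, so $M_F\neq\emptyset$. If a free edge $f\notin M_F$ touches $e\in M_F$, then either $e\succ f$, or $f\succ e$ and hence $f\in F$. Therefore $M\cup M_F$ is sealed.

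A move along an edge outside $F$ does not change $M_F$. Indeed, by closedness it is not made by an author of $M_F$ and does not displace one. Also, only a move by an author of $M_F$ can revive an edge of $F$.

Call a round an *$F$-round* if it samples an edge of $F$. Before each round we name a target in $F$. We claim that if all $F$-rounds hit their targets, then after at most $2m$ of them no edge of $F$ is improving.

*Phase 1.* While some author of $M_F$ has an improving edge in $F$, target that edge. In this phase an author enters an edge of $F$ only from an edge of $F$ that she likes less. No edge is entered twice, so the phase takes at most $m$ $F$-rounds.

*Phase 2.* While some author has an improving edge in $F$, target her favorite such edge. We maintain that no author of $M_F$ has one. The mover is then outside $M_F$, so $M_F$ gains the target and loses at most a lower-quality edge on the same topic. No topic's edge in $M_F$ gets worse, and the mover took her favorite option, so the invariant is preserved. Again no edge is entered twice. This proves the claim.

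Given the past, each $F$-round hits its target with probability at least $1/m$. So each block of $2m$ $F$-rounds succeeds with probability at least $m^{-2m}$. The expected wait for an $F$-round is at most $n^2$. □

Let $\mathrm{DA}(t)$ be the outcome of author-proposing deferred acceptance [5] on the edges with $r_e<t$. Let $p(t)$ be the probability that it leaves a given topic unmatched.

**Lemma 2.** *(a) If $M$ is sealed and all free edges have $r_e\ge t$, then every topic unmatched in $M$ is unmatched in $\mathrm{DA}(t)$.*

*(b) $\int_0^n p(\min\{t,n/2\})\,dt=O(\log^2n)$.*

**Proof of Lemma 2.** (a) Consider the first time a topic $k$ rejects its $M$-partner, in favor of some $j'$. As $M$ is sealed, $j'$ has an $M$-partner that she prefers to $k$. That topic rejected her earlier, a contradiction. So no author of $M$ is rejected by her $M$-partner. By sealedness she prefers it to all topics outside $M$, and so never proposes to them. The other authors have no edges with $r_e<t$ to these topics.

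(b) $\mathrm{DA}(t)$ leaves equally many authors and topics unmatched, and no edge with $r_e<t$ joins them. For $s=\lceil 3n\log n/t\rceil$, the probability that it leaves at least $s$ topics unmatched is at most $n^{2s}e^{-s^2t/n}\le1/n$. By symmetry, $p(t)\le\min\{1,\ 3\log n/t+1/n\}$. Integrating gives the bound. □

**Lemma 3.** *There is $\lambda_1>0$ such that if $\lambda\le\lambda_1$, then w.h.p. every sealed matching that is not perfect has a closed set of size at most $m=\lfloor\sqrt{\log n}\rfloor$.*

**Proof of Lemma 3.** Suppose $M$ violates the claim. Let $e$ be the free edge minimizing $r_e$. Explore the free edges breadth-first from $e$, passing from $f$ to $g$ when $g\succ f$. The set $F$ of edges reached is closed, so $|F|>m$.

The set $F$ contains a cycle. Otherwise, walk in $F$, always leaving a vertex by its favorite edge of $F$. In a finite forest the walk must backtrack. It does so on an edge that is the favorite of both endpoints, and this edge alone is a closed set.

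Each edge of $F\setminus\{e\}$ shares one endpoint with its parent in the exploration. Call its other endpoint *far*. Since $F$ has a cycle, the far endpoint of some edge $g_1$ lies on an edge $g_2$ discovered earlier.

Define a *witness* to be a rooted tree whose nodes are distinct edges of the game, with seven marks $g_1,\dots,g_7$ that may coincide and that cover all leaves, such that:

1. Each child shares an endpoint with its parent. The node $g_1$ is not the root, and its far endpoint lies on $g_2$, which is outside the subtree of $g_1$.
2. With $e$ the root, every child $g$ of a node $f$ satisfies $r_e\le r_g\le r_f+\lambda(|Z_f|+|Z_g|)$.
3. The topic of $e$ is unmatched in $\mathrm{DA}(\min\{r_e,n/2\})$.

Choose any $g_3,\dots,g_7\in F$ and take the exploration paths to the seven marks. By (1) and Lemma 2(a), this yields more than $m^5$ witnesses. Since $\log^2n=o(m^5)$, by Markov's inequality it suffices to show that the expected number of witnesses is $O(\log^2n)$.

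Consider witnesses with $\ell$ nodes. There are at most $4^\ell\ell^7$ marked shapes. Assign edges to the nodes, with parents before children and $g_2$ before $g_1$. The root has $n^2$ choices, $g_1$ has at most two, and every other node has at most $2n$. This gives at most $n(2n)^{\ell-1}$ assignments.

Fix an assignment. Condition on values of its $\ell$ edges that satisfy property 2, with $r_e=t$, and put $t'=\min\{t,n/2\}$. Then $\mathrm{DA}(t')$ ignores these edges. The event that all of them have $r\ge t'$ has probability at least $2^{-\ell}$. Hence property 3 has conditional probability at most $2^\ell p(t')$. By Lemma 2(b), the assignment is a witness with probability $O(\log^2n)\,2^\ell n^{-\ell}\,\mathrm{Vol}$. Here $\mathrm{Vol}$ is the volume of the vectors $(r_g-t)_{g\ne e}$ allowed by property 2, averaged over the noise.

Put $\Lambda=\mathbb Ee^{|Z|/2}$, $\zeta=32\Lambda$, $\lambda_1=1/(28\zeta)$ and $w_f=r_f-t+\lambda|Z_f|$. For $1\le q\le7$,
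$$\mathbb E_{Z_g}\int_0^{w_f+\lambda|Z_g|}e^{q\zeta(z+\lambda|Z_g|)}\,dz\le\frac\Lambda\zeta\, e^{q\zeta w_f}.$$
Suppose the subtree of $f$ has $s$ nodes besides $f$, and $q$ leaves. By induction from the leaves, integrating out these $s$ nodes gives at most $(\Lambda/\zeta)^se^{q\zeta w_f}$. At the root $w_e=\lambda|Z_e|$, so $\mathrm{Vol}\le\Lambda\,32^{-(\ell-1)}$. The expected number of witnesses is thus at most
$$O(\log^2n)\sum_\ell 4^\ell\ell^7\cdot n(2n)^{\ell-1}\cdot2^\ell n^{-\ell}\cdot32^{-(\ell-1)}=O(\log^2n).\qquad\square$$

### A.3 Proof of Theorem 1

Assume the conclusion of Lemma 3. Starting with $M=\emptyset$, apply Lemma 1 at most $n$ times. A PNE is reached within $2m^{2m+1}n^3=n^{3+o(1)}$ rounds in expectation. □

## B Proof of Theorem 2

### B.1 Notations for this Section

Put $\delta=\lambda^{-9/10}$ and $A=22A_0$, and note that $n\ge\lambda$. An edge is *plain* if $X_e=Y_e=1$. For a set $E$ of edges, write $\|E\|=|E|/(\lambda n)$. A bar denotes the average of a vector.

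Given a profile, let $u_j=X_e$ if author $j$ is displayed on $e$, and $u_j=1$ otherwise. Let $v_k=Y_e$ if $e$ is displayed on topic $k$, and $v_k=1$ if $k$ is empty. An improving edge $e=(j,k)$ has $X_e\le u_j$ and $Y_e\le v_k$. Conversely, if both inequalities are strict, then $e$ is improving. Let $I(S)$ be the set of improving edges of the authors in $S$.

There are as many empty topics as authors who are not displayed. Their common fraction is therefore at most $\min\{\bar u,\bar v\}$.

A topic is *bad* if it has an edge satisfying one of the following, and *good* otherwise:
$$X_eY_e<\lambda^{-3/2};\qquad x_e<1\text{ and }y_e>\lambda;\qquad y_e\le\lambda\text{ and }x_e>2\lambda.$$

### B.2 Properties of the Random Game

**Lemma 4.** *If $\lambda$ exceeds a sufficiently large constant, then w.h.p. at most $\lambda^{-1/3}n$ topics are bad, and the following hold.*

*(a) For all vectors $u,v\in[0,1]^n$,*
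$$\|\{e=(j,k):X_e<u_j,\ Y_e<v_k\}\|\ge\bar u\bar v/A-\delta,$$
$$\|\{e=(j,k)\text{ not plain}:X_e\le u_j,\ Y_e\le v_k\}\|\le A\bar u\bar v+\delta.$$

*(b) In any profile, let $S$ be a set of hidden authors who occupy non-plain edges on distinct good topics. Let $S'$ be the authors displayed on these topics. Then $\|I(S')\|\le A\|I(S)\|+\delta$.*

**Proof of Lemma 4.** The variable $x_e$ has density $\sigma$ on $[0,1/\sigma]\supseteq[0,1]$. Integrating Assumption 1 gives, for $s,s'\in[0,1]$,
$$\Pr[X_e<s,\ Y_e<s']\ge\frac{\sigma ss'}{2.72A_0},\qquad\Pr[e\text{ not plain},\ X_e\le s,\ Y_e\le s']\le2A_0\sigma ss'.\tag{2}$$
The region $XY<\lambda^{-3/2}$ is covered by $O(\log\lambda)$ rectangles $[0,s]\times[0,s']$ of area $O(\lambda^{-3/2})$. So a topic is bad for the first reason with probability $O(\lambda^{-1/2}\log\lambda)$. Each of the other two reasons has probability $O(\lambda e^{-\lambda})$. Topics are bad independently, and the first claim follows from a Chernoff bound.

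For a sum $N$ of independent indicators, Markov's inequality applied to $e^{\pm N}$ shows that
$$\tfrac12\mathbb EN-4n\log\lambda\le N\le2\mathbb EN+4n\log\lambda\tag{3}$$
except with probability $2\lambda^{-4n}$.

(a) At most $\lambda^{2n}$ pairs of vectors have all their entries in $\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2\lambda\rceil\}$. W.h.p. (3) holds for both counts and all these pairs. Any entry $s$ rounds down to at least $s/2-1/\lambda$, and up to at most $2s+1/\lambda$. Monotonicity and (2) give (a) with an error of $O(\log\lambda/\lambda)\le\delta$.

(b) For a set $S$ of authors and $q\in[-\infty,\infty]^n$, let $N(S,q)$ count the edges $e=(j,k)$ with $j\in S$, $x_e\le2\lambda$ and $y_e<q_k$. Its mean depends on $S$ only through $|S|$.

The function $s\mapsto\Pr[x_e\le2\lambda,\ y_e<s]$ is continuous and at most $2\lambda\sigma$. Choose a grid of at most $2\lambda^2+2$ points, including $\pm\infty$, such that it increases by at most $\sigma/\lambda$ between neighbors. W.h.p. (3) holds for all $S$ and all grid vectors $q$, as there are at most $\lambda^{3n}$ choices. Rounding $q$ to the grid changes the mean by at most $n$. Thus, for all $q$ and all $S,S'$ of equal size,
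$$N(S',q)\le4N(S,q)+O(n\log\lambda).$$
Now let $q_k$ be the $y$-value of the edge displayed on $k$, or $\infty$ if $k$ is empty. The authors of $S$ earn zero, so $|I(S)|\ge N(S,q)$. Their edges are non-plain and on good topics, and hence have $y\le\lambda$. The edges displayed above them also have $y\le\lambda$, and hence $x\le2\lambda$. Therefore $|I(S')|\le N(S',q)$. □

From now on, fix a game with these properties.

### B.3 Useful Claims

For a function $f$ of the profile, let $\Delta_ef$ be its change under a move along $e$. Define
$$\psi_b(z)=\max\{bz,z/b\},\qquad \partial_bf=\frac1{\lambda n}\sum_{e\text{ improving}}\psi_b(n\Delta_ef),\qquad\partial=\partial_2 .$$
This is a drift that overweights increases and underweights decreases. The function $\psi_b$ is increasing, subadditive and positively homogeneous. So $\partial_b$ is subadditive and positively homogeneous, and $\partial f\le\partial_4f$.

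Put $h=\lambda/n^2$. Since $e^z-1\le\psi_2(z)$ for $|z|\le1$, whenever $|n\Delta_ef|\le J$ for all moves we have
$$\mathbb E\left[e^{nf(\boldsymbol a^{t+1})/J}\,\middle|\,\boldsymbol a^t\right]\le\exp\left(\tfrac nJ\big(f(\boldsymbol a^t)+h\,\partial f(\boldsymbol a^t)\big)\right).\tag{4}$$

Set $\theta=1/(64A)$, $c_1=\theta/(4A)$ and $C_1=4A/\theta$. An occupied edge has *presence* $\pi_e=1-\theta$ if it is hidden on a good topic, and $\pi_e=1$ otherwise. For edge weights $\omega$, define
$$\Phi_\omega=\frac1n\sum_{e\text{ occupied}}\pi_e\,\omega(e),\qquad \mathrm{In}(\omega)=\frac1{\lambda n}\sum_e\omega(e).$$
For a set $E$ of edges, $\Phi_E$ uses the indicator of $E$. Let $\langle\omega\rangle$ be $1/n$ times the sum of $\omega$ over the displayed edges on good topics. Define $\langle\omega\rangle_{\rm hid}$ in the same way for hidden edges.

**Lemma 5.** *(a) If $\omega$ takes values in $[0,1]$ and vanishes on plain edges, then $|n\Delta_e\Phi_\omega|\le3$ and*
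$$\partial_4\Phi_\omega\le4\,\mathrm{In}(\omega)-c_1\big(\bar v\langle\omega X\rangle+\bar u\langle\omega Y\rangle+\bar v\langle\omega\rangle_{\rm hid}\big)+\delta.$$

*(b) For $0<s<1$, let $G_s=1-\Phi_{\{X\le s\}}$. Then*
$$\partial_4(-G_s)\le C_1s\bar vG_s-c_1\bar u\langle Y\mathbb 1_{X\le s}\rangle+5\delta.$$

*(c) For $0<s<1$, let $H_s$ be the fraction of topics with $v_k>s$. Call an occupied edge lone if its topic has no other author. Then*
$$\partial_4(-H_s)\le C_1s\bar uH_s-c_1\bar v\langle X\mathbb 1_{Y\le s,\ \rm lone}\rangle+5\delta.$$

**Proof of Lemma 5.** Take weights $w_j\in[0,1]$. Apply Lemma 4(a) with $u$ set to zero outside $\{j:w_j>t\}$, and integrate over $t\in[0,1]$. This gives
$$\sum_jw_j\|I(\{j\})\|\ge\frac{\bar v}{An}\sum_jw_ju_j-\delta.\tag{5}$$
The same holds with the roles of authors and topics exchanged.

(a) A move affects at most three authors, which gives the bound on the jumps. Moreover,
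$$n\Delta_e\Phi_\omega\le\omega(e)-\pi_{\rm old}\,\omega(\text{old})-\theta\omega(\text{displaced})+\theta\omega(\text{revived}).\tag{6}$$
Here "old" is the mover's previous edge. Terms for edges that do not exist are zero, and the last two terms are included only on good topics. In the matching variant a displaced edge loses its whole weight, so (6) still holds. Apply $\psi_4$ to each term separately and sum over the improving edges.

- The first term contributes at most $4\,\mathrm{In}(\omega)$.
- By (5), the old edges of displayed movers contribute at most $-\frac14(\bar v\langle\omega X\rangle/A-\delta)$.
- By (5) for topics, displacements contribute at most $-\frac\theta4(\bar u\langle\omega Y\rangle/A-\delta)$.
- Let $D=\sum_j\omega(j,a_j)\|I(\{j\})\|$, summed over the hidden authors on good topics. Their old edges contribute $-(1-\theta)D/4\le-D/8$.
- Only the best hidden author of a topic can be revived, and only when the displayed author moves. Apply Lemma 4(b) to the level sets of $\omega$ among these best hidden authors, and integrate. Revivals contribute at most $4\theta(AD+\delta)=D/16+4\theta\delta$.

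Finally, $D\ge\bar v\langle\omega\rangle_{\rm hid}/A-\delta$ by (5). Adding up proves (a).

(b) Use (6) with $\omega=\mathbb 1_{X\le s}$. For a mover with $\pi_{\rm old}\,\omega(\text{old})=1$, the first two terms have a nonpositive sum, and we drop them. Every other author contributes at least $\theta$ to $nG_s$, so there are at most $nG_s/\theta$ of them. By Lemma 4(a), their first terms contribute at most $4(As\bar vG_s/\theta+\delta)$. The other terms are bounded as in (a).

(c) A move along $e=(j,k)$ removes $k$ from the count only if $Y_e\le s<v_k$. By Lemma 4(a), this contributes at most $4(As\bar uH_s+\delta)$. The mover's old topic is never removed from the count. It is added if she leaves a lone edge with $Y\le s$, and (5) bounds the number of these moves from below. □

### B.4 Proof of Theorem 2

We choose the constants in the following order.

1. Let $\eta=\rho/12$.
2. Let $K\ge4/\eta^2$ be a power of two with $384A/(c_1\eta\sqrt K)\le\eta/4$.
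3. Let $\kappa=c_1\eta/K$, $L=\lceil15AC_1/\kappa^2\rceil$ and $J=2^{L+3}$.
4. Let $\varepsilon$ be a negative power of two so small that $4\varepsilon^2/\eta^2<\rho$ and $2\varepsilon/\eta\le\min\{2^{-L},\ \kappa\eta/(5A)\}$, and that $2^{L+1}g\log(1/g)\le\eta$ for all $0<g\le2\varepsilon/\eta$.
5. Let $\lambda_0$ be sufficiently large.

In this subsection, $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in $n\ge\lambda$, the game and the profile.

Fix a $\rho$-unsettled profile $\boldsymbol a^0$, and let $\tau$ be the first round at which $\bar u\bar v<\varepsilon^2$. Call $(\alpha,\beta)$ *admissible* if both are powers of two in $[\varepsilon^2,1]$ and $\alpha\beta\le4\varepsilon^2/\eta^2$. The number of admissible pairs is a constant. For such a pair, define three sets of edges, all restricted to good topics:
$$R=\{X\le\alpha,\ Y\le\beta\},\qquad B=\{\alpha/K<X\le\alpha,\ \beta/K<Y\le\beta\},\qquad U=R\setminus B.$$
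Since $\alpha\beta<\rho$, the set $R$ has no plain edges and $\Phi_R(\boldsymbol a^0)\le1-\rho$. We first show that authors do not accumulate in $U$.

**Lemma 6.** *For every admissible pair and every round $t_1$,*
$$\Pr\big[t_1\le\tau,\ \Phi_U(\boldsymbol a^{t_1})>1-\rho+\eta\big]\le e^{-\eta n/6}.$$

**Proof of Lemma 6.** For $e\in U$, put $d(e)=c_1\varepsilon\sqrt{X_eY_e}$. These edges are on good topics, so $d(e)\ge c_1\varepsilon\lambda^{-3/4}$. They also satisfy $X_eY_e\le\alpha\beta/K\le\varepsilon^2$. Before $\tau$ we therefore have
$$\bar vX_e+\bar uY_e\ge2\varepsilon\sqrt{X_eY_e}\qquad\text{and}\qquad\bar v\ge\varepsilon^2\ge\varepsilon\sqrt{X_eY_e}.$$
By Lemma 5(a), before $\tau$ every $[0,1]$-valued $\omega$ supported on $U$ satisfies
$$\partial\Phi_\omega\le4\,\mathrm{In}(\omega)-\Phi_{d\omega}+\delta.\tag{7}$$

Next, partition $U$ into the cells $X/\alpha\in(2^{-i-1},2^{-i}]$, $Y/\beta\in(2^{-l-1},2^{-l}]$, where $\max\{i,l\}\ge\log_2K$. Only $O(\log^2\lambda)$ cells are nonempty. By Lemma 4(a), each cell $E$ has $\|E\|\le A\alpha\beta2^{-i-l}+\delta$. Hence
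$$\mathrm{In}(\mathbb 1_U/d)\le\frac{2A\sqrt{\alpha\beta}}{c_1\varepsilon}\sum_{i,l}2^{-(i+l)/2}+O(\delta\lambda^{3/4}\log^2\lambda)\le\frac{96A}{c_1\eta\sqrt K}+o(1),\tag{8}$$
because the sum is at most $24/\sqrt K$.

Let $t_0=\max\{0,\ t_1-\lceil\lambda^{4/5}/h\rceil\}$. For $t_0\le t\le t_1$, define
$$\omega_t=(1-hd)^{t_1-t}\mathbb 1_U,\qquad\Psi_t=\Phi_{\omega_t}(\boldsymbol a^t).$$
Note that $\omega_{t+1}-hd\,\omega_{t+1}=\omega_t$. So for $t<\min\{\tau,t_1\}$, (4) and (7) give
$$\mathbb E\big[e^{n\Psi_{t+1}/3}\mid\boldsymbol a^0,\dots,\boldsymbol a^t\big]\le\exp\left(\tfrac n3\big(\Psi_t+4h\,\mathrm{In}(\omega_{t+1})+h\delta\big)\right).$$
By (8), the terms $4h\,\mathrm{In}(\omega_{t+1})$ sum to at most $4\,\mathrm{In}(\mathbb 1_U/d)\le\eta/4+o(1)$. The terms $h\delta$ sum to $O(\lambda^{4/5}\delta)=o(1)$.

If $t_0=0$, then $\Psi_{t_0}\le1-\rho$. Otherwise, $\Psi_{t_0}\le\exp(-c_1\varepsilon\lambda^{1/20})=o(1)$. Iterating, we obtain for large $\lambda$
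$$\mathbb E\big[e^{n\Psi_{t_1}/3}\mathbb 1_{t_1\le\tau}\big]\le e^{n(1-\rho+\eta/2)/3}.$$
Since $\Psi_{t_1}=\Phi_U(\boldsymbol a^{t_1})$, Markov's inequality completes the proof. □

The next lemma is the main step. It gives a small correction to $\Phi_R$ that removes the upward drift whenever $B$ is well populated.

**Lemma 7.** *For every admissible pair there is a function $W$ of the profile with $|W-\Phi_R|\le\eta$ and $|n\Delta_eW|\le J$, such that $\partial W\le0$ whenever $\Phi_B\ge3\eta$.*

**Proof of Lemma 7.** Set
$$(\mu,\nu,z,z',N_s)=\begin{cases}(\alpha,\beta,\bar v,\bar u,G_s)&\text{if }\alpha\le\beta,\\(\beta,\alpha,\bar u,\bar v,H_s)&\text{otherwise.}\end{cases}$$
Then $\mu\le2\varepsilon/\eta$ and $\alpha\bar v+\beta\bar u=\mu z+\nu z'$. Put $g=\eta\mu/K$, let $s$ range over $\{2^{-1},\dots,2^{-L}\}$, and define
$$V=-\sum_s\frac{\log(N_s+g)}{s},\qquad W=\Phi_R+\frac{\kappa\mu}{C_1L}V.$$
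The coefficient of $V$ is at most $g$. Also, $|V|\le2^{L+1}\log(1/g)$ and $|n\Delta_eV|\le3\cdot2^{L+1}/g$. The first two claims follow.

A move changes $N_s$ by at most $3/n\le g/2$. By the mean value theorem and subadditivity,
$$\partial V\le\sum_s\frac{\partial_4(-N_s)}{s(N_s+g)}.\tag{9}$$
Lemma 4(a) gives $\mathrm{In}(\mathbb 1_R)\le A\mu\nu+\delta$. Now assume $\Phi_B\ge3\eta$, so that at least $3\eta n$ edges of $B$ are occupied.

*Case 1: fewer than $\eta n$ authors are hidden.* Fewer than $2\eta n$ authors share a topic, so at least $\eta n$ edges of $B$ are lone. This implies $z'\ge g$. Since $\mu\le s$ for every scale $s$, Lemma 5 gives
$$\partial\Phi_R\le4A\mu\nu-\kappa\mu z+o(1),\qquad\partial_4(-N_s)\le C_1szN_s-\kappa\nu z'+o(1).$$
An author contributes to $G_s$ only if $u_j>s$, and the scales below $u_j$ sum to at most $2u_j$. The same holds for topics and $H_s$. Hence $\sum_ss(N_s+g)\le2z'+g\le3z'$. By the Cauchy-Schwarz inequality,
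$$\sum_s\frac{z'}{s(N_s+g)}\ge\frac{L^2}3.$$
Substituting into (9) gives $\partial V\le C_1Lz-\kappa\nu L^2/3+o(1)$. In $\partial W$ the terms involving $z$ cancel, leaving
$$\partial W\le\mu\nu\Big(4A-\frac{\kappa^2L}{3C_1}\Big)+o(1)\le-A\mu\nu+o(1).$$

*Case 2: at least $\eta n$ authors are hidden.* Now $\bar u,\bar v\ge\eta$. Every edge of $B$ has $\bar vX_e+\bar uY_e\ge(\mu z+\nu\eta)/K$. Also $\bar v\ge\eta\ge(\mu z+\nu\eta)/K$, because $\mu\le\eta$ and $K\ge2$. So whether the occupied edges of $B$ are displayed or hidden, Lemma 5(a) gives
$$\partial\Phi_R\le4A\mu\nu-\kappa(\mu z+\nu\eta)+o(1).$$
Dropping the negative terms in Lemma 5(b) and (c), we get $\partial V\le C_1Lz+o(1)$ from (9). Thus
$$\partial W\le\nu(4A\mu-\kappa\eta)+o(1)\le-A\mu\nu+o(1).$$

In both cases $\mu\nu\ge\varepsilon^4$, so $\partial W\le0$ for large $\lambda$. □

**Proof of Theorem 2.** Let $t^*=\lfloor e^{cn}\rfloor$, for a constant $c$ chosen below. Consider the following events, for every admissible pair and every $t\le t^*$.

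- $t\le\tau$ and $\Phi_U(\boldsymbol a^t)>1-\rho+\eta$.
- For some $t'\ge t$, we have $\Phi_B\ge3\eta$ throughout rounds $t,\dots,t'$, and $W(\boldsymbol a^{t'})\ge W(\boldsymbol a^t)+\eta$.

The first has probability at most $e^{-\eta n/6}$ by Lemma 6. By (4) and Lemma 7, the process $e^{nW/J}$, started at $t$ and stopped when $\Phi_B<3\eta$, is a nonnegative supermartingale. So the second has probability at most $e^{-\eta n/J}$. For $c\le\eta/(3J)$ and large $n$, with probability at least $1-e^{-cn}$ none of these events occurs. We show that in this case $\tau>t^*$.

Suppose $\tau\le t^*$, and consider $\boldsymbol a^\tau$. Let $\alpha$ be the least power of two in $[\varepsilon^2,1]$ that is at least $\min\{1,\bar u/\eta\}$. Define $\beta$ from $\bar v$ in the same way. Either one of them equals $\varepsilon^2$, or $\alpha\beta\le4\bar u\bar v/\eta^2$. In both cases the pair is admissible.

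At most $\eta n$ authors have $u_j>\alpha$, and at most $\eta n$ topics have $v_k>\beta$. At most $\eta n$ topics are bad. At most $\min\{\bar u,\bar v\}n\le\eta n$ authors are not displayed. Therefore $\Phi_R(\boldsymbol a^\tau)\ge1-4\eta$.

Recall that $\Phi_R(\boldsymbol a^0)\le1-\rho$ and $\rho=12\eta$. Let $t-1$ be the last round before $\tau$ with $\Phi_R\le1-\rho+4\eta$. Then $\Phi_R(\boldsymbol a^t)\le1-\rho+5\eta$. As the first event never occurs, $\Phi_B=\Phi_R-\Phi_U\ge3\eta$ throughout rounds $t,\dots,\tau$. But
$$W(\boldsymbol a^\tau)-W(\boldsymbol a^t)\ge(1-4\eta)-(1-\rho+5\eta)-2\eta=\eta,$$
so the second event occurs, a contradiction.

Hence $\bar u\bar v\ge\varepsilon^2$ in every round up to $t^*$. By Lemma 4(a), each of these profiles has at least $(\varepsilon^2/A-\delta)\lambda n$ improving edges. For $c\le\varepsilon^2/(2A)$ and large $\lambda_0$, this is at least $c\sigma n^2$. □

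## C Proofs of the Corollaries

**Proof of Corollary 1.** An edge with $X_eY_e<\rho$ has $X_e<\sqrt\rho$ or $Y_e<\sqrt\rho$. By (2), this has probability at most $4A_0\sqrt\rho$. Take $\rho=(16A_0)^{-2}$, so that the probability is at most $1/4$. Given the initial profile, its edges have independent values. By Hoeffding's inequality it is w.h.p. $\rho$-unsettled, and Theorem 2 applies. □

**Proof of Corollary 2.** Take $\rho=(\gamma/(16A))^2$, and $\lambda_0$ large enough for Theorem 2 and for $\delta\le\gamma/16$. By Lemma 4(a) and $\lambda\le n$, at most $2(A\sqrt\rho+\delta)n^2\le\gamma n^2/4$ edges have $X_eY_e<\rho$. A moved author lands on each of her edges with probability $1/n$. So the expected number of moved authors landing on such edges is at most $\gamma n/4$. By Hoeffding's inequality, the number is at most $\gamma n/2$ except with probability $e^{-\gamma^2n/8}$. The resulting profile is then $\rho$-unsettled. Theorem 2 completes the proof, after decreasing $c$. □
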